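# The cost of independent coefficients in nonparametric regression experiments with long-memory noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regression with long-memory Gaussian errors is often analyzed as if the wavelet coefficients of the noise were independent. We study what this simplification requires of a basis if it is to hold in the sense of Le Cam. The noise has known spectrum $|\omega|^\beta$ with $-1<\beta<0$, the mean lies in a Besov ball of smoothness $\alpha$, and $m=n^{(1+\beta)/(2\alpha+\beta+1)}$. The basis is orthonormal and satisfies a Bernstein inequality of order above $\alpha+1/2$.

Suppose the independent model assigns at most $Q\le cm$ different variances to its first $m$ coefficients, or its basis functions are confined to about $Q$ oscillations. Then its distance from the true experiment is at least of order $\min(1,\sqrt m/Q)$, and tends to one if $Q=o(\sqrt m)$. A subband model attains this order for periodic noise and Besov index $p$ with $\alpha+(1+\beta)/2>1/\min(p,2)$.

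If also $1\le p<2$, then in any such basis where the distance stays away from one, coordinatewise estimators converge no faster than if the smoothness were $\alpha-(2-p)/(4+2p)$. For periodic noise this rate is attained, up to logarithms, in a basis that gives equivalence over Sobolev and Hölder balls. Finally, the usual Haar and Daubechies models are at distance tending to one from regression with fractional Gaussian noise.

**AMS 2000 subject classifications:** Primary 62B15; secondary 62G08, 62G20.

**Keywords and phrases:** asymptotic equivalence, long memory, wavelet decorrelation, wavelet packets, spatial adaptation.

## 1. Introduction

In a nonparametric regression (NPR) experiment, a smooth function $\mu$ on $[0,1]$ is to be recovered from

$$Y_i=\mu(i/n)+\xi_i,\qquad i=1,\dots,n. \tag{1}$$

For independent normal errors, Brown and Low (1996) reduced this problem to a signal in white noise. Suppose instead that the errors have long memory, with a spectral density that behaves like $|\omega|^\beta$ near zero for some $-1<\beta<0$. The corresponding continuous experiment $\mathcal E$ observes

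$$dY(t)=\mu(t)\,dt+\varepsilon\,dB(t),\qquad \varepsilon=n^{-(1+\beta)/2}, \tag{2}$$

where $B$ is a fractional Brownian motion or its periodic analogue. Wang (1996) and Johnstone and Silverman (1997) worked with the first of these. Schmidt-Hieber (2014) proved that it is equivalent to (1) with fractional Gaussian noise over certain Sobolev classes.

It is common to take a second step and treat the coefficients of the noise in an orthonormal basis $\psi_1,\psi_2,\dots$ as independent. This gives an experiment $\mathcal I$ that observes

$$y_k\sim\mathcal N\big(\langle\mu,\psi_k\rangle,\ \varepsilon^2\sigma_k^2\big),\qquad k\ge1,\ \text{independently}. \tag{3}$$

The usual choice is a wavelet basis with one variance for each level, as in Wornell (1990) and McCoy and Walden (1996). Wavelets are attractive because they seem to do two jobs at once. They nearly decorrelate the noise, and they make thresholding optimal for spatially inhomogeneous means.

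Carter (2009) developed an equivalence theory under the assumption that the decorrelation is exact. He discussed that assumption from two sides. His Section 1.3 suggests that the variances should matter more than the basis. His Section 3.2 argues, from the divergence between the noise laws, that equivalence requires the true eigenfunctions of the covariance. That divergence does not decide the matter, because Le Cam's distance allows any randomized transformation of the data.

We ask which models (3) are asymptotically equivalent to (2), and whether one basis can do both jobs. The answers are in terms of the effective dimension

$$m=n^{(1+\beta)/\gamma},\qquad \gamma=2\alpha+\beta+1 .$$

Section 1.2 defines the Besov balls $\mathcal B^\alpha_{p,q}(M)$, *smooth* bases, and the width $w(\psi)$, which is at most the measure of the support of $\psi$. Section 1.3 defines the two noise processes. Throughout, $\alpha>0$ and $-1<\beta<0$ are fixed and known. The basis and the variances may depend on $n$.

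**Theorem 1.** *Let the parameter set $\Theta$ contain $\mathcal B^\alpha_{\infty,1}(M_0)$. Consider these conditions on a model $\mathcal I$:*

*(a) the variances $\sigma_k^2$, $k\le m$, take at most $Q$ different values;*

*(b) $w(\psi_k)\le Q/k$ for $k\le m$.*

*(i) Suppose that the basis is smooth and that (a) or (b) holds with $1\le Q\le cm$. Then, for either noise process,*

$$\Delta(\mathcal E,\mathcal I)\ge c\min\Big(1,\frac{\sqrt m}{Q}\Big),\qquad 1-\Delta(\mathcal E,\mathcal I)\le C e^{-cm/Q^2}.$$

*(ii) Suppose that the noise is periodic and that $\Theta\subset\mathcal B^\alpha_{p,\infty}(M_1)$, where $1\le p\le2$ and $\gamma>2/p$. For large $n$ and every $Q\ge\sqrt m$, there is a model with a smooth basis that satisfies both (a) and (b) and has $\Delta(\mathcal E,\mathcal I)\le C\sqrt m/Q$.*

In the setting of (ii), equivalence with a smooth basis is therefore possible if and only if $Q/\sqrt m\to\infty$. This covers Carter's Hölder classes, and the threshold does not depend on the Besov indices. A fixed smooth, compactly supported wavelet basis satisfies (b) with bounded $Q$. Its distance is thus at least $1-Ce^{-cm}$ for every choice of variances.

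The next theorem shows that the two jobs conflict. Call an estimator *coordinatewise* if it has the form $\hat\mu=\sum_k d_k\big(\int\psi_k\,dY\big)\psi_k$ for some functions $d_k$. Put

$$\rho_n(a)=n^{-2a(1+\beta)/(2a+\beta+1)} .$$

Wavelet thresholding attains the minimax rate $\rho_n(\alpha)$ for squared $L_2$ loss over the balls below; see Wang (1996) and (15).

**Theorem 2.** *Let $1\le p<2$ and $\gamma>2/p$, and set $\alpha'=\alpha-\frac{2-p}{4+2p}$.*

*(i) For either noise process, suppose that the basis is smooth and that some choice of variances gives $\limsup_n\Delta(\mathcal E,\mathcal I)<1$ over $\mathcal B^\alpha_{\infty,1}(M_0)$. Then for large $n$, every coordinatewise estimator in this basis satisfies*

$$\sup_{\mu\in\mathcal B^\alpha_{p,1}(M)}\mathbb E\|\hat\mu-\mu\|^2\ge c\,\rho_n(\alpha').$$

*(ii) For periodic noise, there is a model with a smooth basis such that $\Delta(\mathcal E,\mathcal I)\to0$ over $\mathcal B^\alpha_{2,\infty}(M_1)$, and such that thresholding in this basis has risk at most $C(\log n)^C\rho_n(\alpha')$ over $\mathcal B^\alpha_{p,\infty}(M)$.*

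For $p=1$, the loss is one sixth of a derivative. The last theorem treats Carter's model itself, including bases that are not smooth in our sense.

**Theorem 3.** *Let $\mathcal I$ use a fixed periodized Haar or Daubechies basis, with a fixed variance of order $2^{\beta j}$ on level $j$. Let $\Theta\supset\mathcal B^\alpha_{\infty,1}(M_0)$. Then $\Delta(\mathcal E,\mathcal I)\to1$ for either noise process.*

*The distance also tends to one, along $n=2^J$, between two NPR experiments (1): the one with fractional Gaussian noise, and the one in which the discrete wavelet transform of $n^{-1/2}(\xi_i)$ has independent entries with the variances in (3).*

Earlier work on decorrelation concerns individual covariances or risks up to constants. Tewfik and Kim (1992) and Moulines, Roueff and Taqqu (2007) describe the correlations that remain between wavelet coefficients. Craigmile and Percival (2005) show that those between levels vanish as the filter length grows. Percival, Sardy and Davison (2000) use wavelet packets to improve decorrelation. Exact independence is available in nonorthogonal systems built for one value of $\beta$ (Meyer, Sellan and Taqqu, 1999; Schmidt-Hieber, 2014), and Section 4.2 shows that a localized system cannot serve two values. We know of no earlier lower bound on the Le Cam distance between (2) and (3).

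Two limitations should be noted. The matching upper bounds are proven only for periodic noise. Also, Theorem 2(ii) gives equivalence over the ball with $p=2$; we have not determined the best rate when equivalence is required over the larger ball.

Sections 2 and 3 give the lower bound in Theorem 1, and Section 4 gives the construction. Theorem 2 is proven in Section 5. Section 6 contains a bound for Gaussian shifts that is used earlier, and Section 7 proves Theorem 3.

### 1.1. Le Cam's distance

For experiments $\mathcal P=\{\mathbb P_\theta\}$ and $\mathcal Q=\{\mathbb Q_\theta\}$, the deficiency $\delta(\mathcal P,\mathcal Q)$ is the infimum over Markov kernels of the largest total variation distance between the image of $\mathbb P_\theta$ and $\mathbb Q_\theta$. We normalize total variation to lie in $[0,1]$. The distance $\Delta$ is the larger of the two deficiencies (Le Cam, 1986).

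A deficiency cannot increase when the parameter set is restricted, or when the same independent observation is adjoined to both experiments. A finite-dimensional Gaussian shift is determined up to equivalence by its information matrix, and a larger matrix gives a more informative experiment.

The positive constants $c,C$ may change from line to line. They may depend on $\alpha,\beta,p$, the radii and the constants in (5), but not on $n$ or $Q$. In Theorem 2(i), $c$ also depends on the $\limsup$.

### 1.2. Bases and mean functions

Functions are real and periodic, with Fourier coefficients $\hat f(l)$. We write $\|f\|$ for the $L_2[0,1]$ norm and

$$\|f\|_r^2=\sum_l(1+|l|)^{2r}|\hat f(l)|^2$$

for the norm of the Sobolev space $H^r$.

Let $\mathcal B^\alpha_{p,q}(M)$ be the ball of radius $M$ in the periodic Besov space. We use two standard facts (Meyer, 1990). First, a trigonometric polynomial $f$ of degree at most $N$ has $B^\alpha_{p,1}$ norm at most $CN^\alpha\|f\|_{L_p}$. Second, if $\mu\in\mathcal B^\alpha_{p,\infty}(M)$, then level $j$ of its periodic Meyer wavelet expansion has $L_p$ norm at most $C2^{-j\alpha}$, and its coefficients satisfy

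$$\sum_k|\theta_{jk}|^p\le C\,2^{j}\,2^{-jp(\alpha+1/2)} . \tag{4}$$

Level $j$ involves only the frequencies $2^j/3\le|l|\le2^{j+2}/3$. Our upper bounds on $\Delta$ use no restriction on $\int\mu$.

A basis is *smooth* if it satisfies the Bernstein inequality

$$\|f\|_r\le C_0N^r\|f\|\qquad\text{for all } N \text{ and } f\in\operatorname{span}(\psi_1,\dots,\psi_N), \tag{5}$$

where $r>\alpha+1/2$ and $C_0$ do not depend on $n$. The Fourier basis is smooth, and so are sufficiently regular wavelets ordered by level.

The *width* of a unit vector $\psi$ is $w(\psi)=\|\psi\|_{L_{4/3}}^4$. By Hölder's inequality it is at most the measure of the support. Since $\psi_k$ typically has frequency of order $k$, condition (b) limits it to about $Q$ oscillations.

### 1.3. Error structure

Write $\operatorname{Var}\int g\,dB=\langle Kg,g\rangle$ and $\hat g(\omega)=\int_0^1g(t)e^{-2\pi i\omega t}dt$. The two noise processes are given by

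$$\langle Kg,g\rangle=\int_{\mathbb R}|\hat g(\omega)|^2|\omega|^\beta d\omega\qquad\text{and}\qquad\langle Kg,g\rangle=\sum_l|\hat g(l)|^2(1\vee|l|)^\beta .$$

The first is a multiple of fractional Brownian motion with Hurst index $(1-\beta)/2$. The second is *periodic noise*. In both cases $K$ is bounded and injective on $L_2[0,1]$.

On a finite-dimensional space of means, $\mathcal E$ and $\mathcal I$ are Gaussian shifts with information forms $\varepsilon^{-2}S$ and $\varepsilon^{-2}T$, provided these are finite. Here

$$S(f)=\|K^{-1/2}f\|^2=\sup_g\{2\langle f,g\rangle-\langle Kg,g\rangle\},\qquad T(f)=\sum_k\sigma_k^{-2}\langle f,\psi_k\rangle^2 .$$

We use the same letters for the bilinear forms. Note that $S(Kg,f)=\langle g,f\rangle$.

For fractional Brownian motion, the Cauchy–Schwarz inequality shows that $S(f)$ is at most the integral of $|\omega|^{-\beta}$ times the squared modulus of the Fourier transform of any extension of $f$ to $\mathbb R$. Multiplying the periodic extension by a smooth cutoff gives

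$$S(f)\le C\|f\|_{-\beta/2}^2 . \tag{6}$$

For periodic noise, (6) is immediate.

## 2. A lower bound from the information matrices

The first step is to turn a discrepancy between $S$ and $T$ into a bound that holds for all Markov kernels. It rests on the following lemma, which is proven in Section 6.

**Lemma 1.** *Let $\Omega\subset\mathbb R^k$ be symmetric and convex, with standard Gaussian measure at least $e^{-c_1k}$. Let $\mathcal P_1,\mathcal P_2$ be Gaussian shifts on $\Omega$ whose information matrices satisfy $J_1\preceq t^2I$ and $J_2\succeq J_1+\eta t^2I$, where $t>0$ and $0<\eta\le1$. Then, with constants depending only on $c_1$,*

$$1-\delta(\mathcal P_1,\mathcal P_2)\le Ce^{-c(1\wedge t^2)\eta^2k},\qquad \delta(\mathcal P_1,\mathcal P_2)\ge c(1\wedge t^2)(1\wedge\eta\sqrt k).$$

The scale $\eta\sqrt k$ is classical for unrestricted means (Torgersen, 1972; Swensen, 1980), and Axelrod et al. (2022) obtain it for product models. We need it for sections of a Hölder ball, which have no product structure.

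A *test map at resolution $N$* is a linear map $F:\mathbb R^d\to H^r$ with

$$\|Fu\|+N^{-r}\|Fu\|_r\le C_1|u| .$$

If $r\ge-\beta/2$, then (6) gives

$$N^\beta S(Fu)\le C_2|u|^2 \tag{7}$$

for some $C_2\ge1$. Let $E$ be the symmetric matrix of the form $u\mapsto N^\beta(T-S)(Fu)$, with singular values $s_1(E)\ge s_2(E)\ge\cdots$. Put

$$D=\max_k\ k\,(1\wedge s_k(E))^2,\qquad \tau(N)=1\wedge(m/N)^\gamma .$$

**Lemma 2.** *Let $r>\alpha+1/2$ and $\Theta\supset\mathcal B^\alpha_{\infty,1}(M_0)$. If $T$ is infinite somewhere on $H^r$, then $\Delta(\mathcal E,\mathcal I)=1$. Otherwise every test map at resolution $N$ gives*

$$1-\Delta(\mathcal E,\mathcal I)\le Ce^{-c\tau(N)D},\qquad \Delta(\mathcal E,\mathcal I)\ge c\,\tau(N)(1\wedge\sqrt D),$$

*with constants that may depend on $C_1$ but not on $N$ or $d$.*

*Proof.* Suppose $T(f)=\infty$ for some $f\in H^r$. Small multiples of $f$ belong to $\Theta$. Any number of them can be chosen whose laws are arbitrarily close in $\mathcal E$, while in $\mathcal I$ they are mutually singular. Hence $\Delta=1$.

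Otherwise, we may assume $D>0$. Let $k_0$ attain the maximum in $D$, and set $\eta=1\wedge s_{k_0}(E)$. There is a subspace $V$ of dimension $k=\lceil k_0/2\rceil$ on which $E\succeq\eta I$ or $-E\succeq\eta I$. In either case the smaller of $N^\beta S$ and $N^\beta T$ obeys the bound in (7) on $V$.

Consider the means $\mu=aN^{-\alpha-1/2}F\theta$ for $\theta\in V$, where $a$ is a small constant. Since $\varepsilon^{-2}=m^\gamma$, the two information matrices satisfy the hypothesis of Lemma 1 with $t^2=a^2C_2(m/N)^\gamma$ and with $\eta/C_2$ in place of $\eta$. It remains to show that

$$\Omega=\{\theta\in V:\mu\in\mathcal B^\alpha_{\infty,1}(M_0)\}$$

has Gaussian measure at least $e^{-Ck}$.

Let $\theta$ be standard Gaussian on $V$. Write $F\theta=\sum_{i\ge0}f_i$, where $f_0$ contains the frequencies $|l|\le N$ and $f_i$ contains $2^{i-1}N<|l|\le2^iN$. Then $\mathbb E\|f_i\|^2\le Ck2^{-2ri}$. On a regular grid of $8\cdot2^iN$ points, the average of $f_i^2$ equals $\|f_i\|^2$. By Bernstein's inequality, the maximum of $|f_i|$ on this grid is at least $\frac12\|f_i\|_{L_\infty}$.

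Fix $\alpha<\alpha_1<r-1/2$. A centered normal variable satisfies $\mathbb P(|\xi|\le b)\ge\exp(-C\,\mathbb E\xi^2/b^2)$. Šidák's (1967) inequality says that an intersection of such events, for jointly normal variables, has probability at least the product of their probabilities. Therefore $|f_i|\le\sqrt N2^{-\alpha_1i}$ on the $i$th grid, for all $i$, with probability at least

$$\exp\Big(-Ck\sum_i2^{i(1+2\alpha_1-2r)}\Big)\ge e^{-Ck}.$$

On this event the $B^\alpha_{\infty,1}$ norm of $F\theta$ is at most $C\sum_i(2^iN)^\alpha\sqrt N2^{-\alpha_1i}\le CN^{\alpha+1/2}$. So $\theta\in\Omega$ if $a$ is small enough. ∎

## 3. Independent coefficients force narrow frequency bands

Let $\omega_k=\sigma_k^{2/\beta}$, the frequency at which the spectrum equals the variance assigned to $\psi_k$. We show that $D$ can be small only if most of the $\psi_k$ are concentrated near these frequencies.

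To remove the effect of the endpoints, use the window $\chi(t)=\sin^2(\pi t)$ and put $o_{lk}=\widehat{\chi\psi_k}(l)$. Bessel's inequality gives

$$\sum_l|o_{lk}|^2\le1,\qquad\sum_k|o_{lk}|^2\le1. \tag{8}$$

For $1\le L\le N$, let $A_k=\{l:\ ||l|-\omega_k|\le N/L\}$. This set has at most $6N/L$ elements.

**Lemma 3.** *Suppose that (5) holds for some $r\ge-\beta/2$ and that $T$ is finite on $H^r$. There is a $c_2>0$ such that*

$$\sum_{k\le N}\sum_l|o_{lk}|^2\ge c_2N. \tag{9}$$

*For every $\zeta>0$ and $N\ge N_\zeta$, there is a test map at resolution $N$, with $C_1$ depending on $\zeta$ but not on $N$, such that for $1\le L\le N$*

$$\sum_{k\le N}\sum_{l\notin A_k}|o_{lk}|^2\le\zeta N+C_\zeta L\big(\sqrt{DN}+1\big). \tag{10}$$

*Proof.* Let $\Pi$ be the projection onto frequencies at most $b_0N$. By (5), we can fix $b_0\ge1$ so that $\|\psi_k-\Pi\psi_k\|^2\le1/8$ for $k\le N$. Bessel's inequality gives $\sum_k(\Pi\psi_k)(t)^2\le3b_0N$. Thus the integral of $\sum_{k\le N}\psi_k^2$ over a neighborhood of the endpoints of measure $1/(24b_0)$ is at most $N/2$. Outside that neighborhood $\chi$ is bounded below, and (9) follows.

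For (10), the frequencies $|l|<N/b$ contribute at most $2N/b+1$ by (8). The frequencies $|l|>bN$ contribute at most $CNb^{-2r}$ by (5). Fix $b$ so that these add up to at most $\zeta N$ for large $N$. From here on, constants may depend on $\zeta$. Since $|o_{-l,k}|=|o_{lk}|$, it remains to treat $N/b\le l\le bN$.

Let $F$ send the coordinate vectors to $\psi_1,\dots,\psi_N$ and to the functions

$$x=\chi(t)\cos(2\pi lt),\qquad x=\chi(t)\sin(2\pi lt),\qquad N/b\le l\le bN.$$

This is a test map.

Each $x$ is an approximate eigenfunction of $K$. For fractional Brownian motion, extending $x$ by zero gives

$$\begin{aligned}S(x-l^{-\beta}Kx)&=S(x)-2l^{-\beta}\|x\|^2+l^{-2\beta}\langle Kx,x\rangle\\ &\le l^{-\beta}\int\Big(|\omega/l|^{-\beta/2}-|\omega/l|^{\beta/2}\Big)^2|\hat x(\omega)|^2d\omega\ \le\ Cl^{-\beta-2}.\end{aligned} \tag{11}$$

Here we used $|\hat x(\omega)|\le C(1+||\omega|-l|)^{-2}$. On $l/2\le|\omega|\le2l$ the squared bracket is at most $C(|\omega|-l)^2/l^2$, and the rest of the integral is $O(l^{-3})$. For periodic noise the integral becomes a sum over $||\omega|-l|\le1$, with the same bound.

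Define the matrix $O_{xk}=\langle x,\psi_k\rangle$, whose operator norm is at most one. The squares of its two entries with given $l$ and $k$ add up to $|o_{lk}|^2$. Put $\lambda_x=(l/N)^{-\beta}$ and $t_k=(\omega_k/N)^{-\beta}$. We have

$$N^\beta T(x,\psi_k)=\lambda_xO_{xk}+G_{xk},\qquad G=G^{(0)}+G^{(1)}, \tag{12}$$

where $G^{(0)}$ is a submatrix of $E$ and $G^{(1)}_{xk}=N^\beta S(x-l^{-\beta}Kx,\psi_k)$. By (7) and (11), each of the $O(N)$ rows of $G^{(1)}$ has length at most $C/N$. Hence its trace norm satisfies $\|G^{(1)}\|_*\le C$.

The left side of (12) also equals $t_kO_{xk}$. Let $\Lambda$ and $\Lambda'$ be diagonal with entries $\lambda_x/(1+\lambda_x)$ and $t_k/(1+t_k)$. Then

$$R:=O\Lambda'-\Lambda O\quad\text{has entries}\quad\frac{G_{xk}}{(1+\lambda_x)(1+t_k)}.$$

Split $R=R^{(0)}+R^{(1)}$ as in (12). Since $\|R\|_{\rm op}\le2$ and $\|R^{(1)}\|_*\le C$, the operator norm of $R^{(0)}$ is bounded. Therefore

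$$s_i(R^{(0)})\le\min(C,s_i(E))\le C\sqrt{D/i},$$

and so $\|R\|_*\le C(\sqrt{DN}+1)$.

For $u\ge0$, consider

$$R_u=Oe^{iu\Lambda'}-e^{iu\Lambda}O=i\int_0^ue^{i(u-v)\Lambda}Re^{iv\Lambda'}dv .$$

The first expression gives $\|R_u\|_{\rm op}\le2$, and the second gives $\|R_u\|_*\le u\|R\|_*$. The squared Hilbert–Schmidt norm is at most the product of these. With $z_{xk}=\Lambda'_{kk}-\Lambda_{xx}$, this says that

$$\sum_{x,k}O_{xk}^2\,(1-\cos uz_{xk})\le u\|R\|_* .$$

Averaging over $0\le u\le L$ gives

$$\sum_{x,k}O_{xk}^2\min(1,L^2z_{xk}^2)\le CL\big(\sqrt{DN}+1\big).$$

The function $v\mapsto v^{-\beta}/(1+v^{-\beta})$ is increasing, and its derivative is bounded below on $(0,b+1]$. Hence $l\notin A_k$ implies $|z_{xk}|\ge c/L$, which proves (10). ∎

### 3.1. Proof of Theorem 1(i)

Suppose that (a) or (b) holds for the indices $k\le N$. We bound the mass that (10) leaves out.

Under (a), there are at most $Q$ different sets $A_k$. Their union has at most $6QN/L$ elements, so (8) gives

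$$\sum_{k\le N}\sum_{l\in A_k}|o_{lk}|^2\le6QN/L.$$

Under (b), the Hausdorff–Young inequality gives $\sum_l|o_{lk}|^4\le w(\psi_k)\le Q/k$. By Cauchy–Schwarz,

$$\sum_{k\le N}\sum_{l\in A_k}|o_{lk}|^2\le\sum_{k\le N}\Big(\frac{6NQ}{Lk}\Big)^{1/2}\le2N\sqrt{6Q/L}.$$

Take $\zeta=c_2/4$, and take $L$ to be a multiple of $Q$ large enough that both bounds are at most $c_2N/4$. Then (9) and (10) give $c_2N/2\le CQ(\sqrt{DN}+1)$. Consequently

$$D\ge cN/Q^2\qquad\text{for }1\le Q\le cN. \tag{13}$$

Now set $N=\lfloor m\rfloor$, so that $\tau(N)=1$, and apply Lemma 2. ∎

## 4. Approximating the experiment by a subband model

In this section's construction the noise is periodic. Let $q_0,q_1,\dots$ be positive numbers whose successive ratios are bounded above and below by constants. Let $Q_j$ be the least power of two that is at least $1\vee q_j$, or $2^j$ if that is smaller. Split the octave $2^j\le l<2^{j+1}$ into $Q_j$ bands of $h_j=2^j/Q_j$ consecutive frequencies.

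For each band, form the Shannon packets

$$u_s(t)=h_j^{-1/2}\sum_{l\in\text{band}}e^{2\pi il(t-s/h_j)},\qquad s=0,\dots,h_j-1 .$$

The constant function and the functions $\sqrt2\operatorname{Re}u_s$ and $\sqrt2\operatorname{Im}u_s$ form an orthonormal basis. We order it by octave, so that octave $j$ has the indices $2^{j+1}\le k<2^{j+2}$. Then (5) holds for every $r$ with $C_0=1$. With distance measured on the circle,

$$|u_s(t)|\le C\sqrt{h_j}\,\big(1+h_j\operatorname{dist}(t,s/h_j)\big)^{-1}. \tag{14}$$

Integrating gives $w(\psi_k)\le C/h_j\le CQ_j/k$.

Give the constant function the variance $\sigma_1^2=1$. Give each packet the variance $l_0^\beta$, where $l_0$ is the first frequency in its band. This defines a model $\mathcal I$. Write $\tau_j=\tau(2^j)$.

**Lemma 4.** *Let $1\le p\le2$ and $\gamma>2/p$. Over $\mathcal B^\alpha_{p,\infty}(M_1)$, this model satisfies*

$$\Delta(\mathcal E,\mathcal I)^2\le C\sum_{j\ge0}q_j^{-2}\,2^j\tau_j^{p/2}\big(1+\log(1/\tau_j)\big).$$

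*Proof.* Both experiments have independent coordinates in the real Fourier basis. After standardizing, they observe $X=H_1\mu+Z$ and $H_2\mu+Z$, where $H_1,H_2$ are diagonal and $Z$ is a standard normal sequence. The argument below applies with either experiment as the first.

In octave $j$, the entries of $H_2-H_1$ are at most $\varepsilon^{-1}2^{-\beta j/2}/Q_j$ in absolute value, and they vanish if $Q_j=2^j$. So they are always at most $\varepsilon^{-1}2^{-\beta j/2}/q_j$.

We correct the mean with a preliminary estimate, a device that goes back to Le Cam (1974). Generate an independent standard normal sequence $Z'$, compute an estimate $\hat\mu$ from $X'=X+Z'$, and report $X+(H_2-H_1)\hat\mu$. With $\mu$ in place of $\hat\mu$, this would have exactly the target law. Conditional on $X'$, the sequence $X$ is Gaussian with covariance $I/2$. The total variation error is therefore at most

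$$\pi^{-1/2}\,\mathbb E|(H_2-H_1)(\hat\mu-\mu)| .$$

From $X'$ we obtain unbiased normal observations of the Meyer coefficients $\theta_{jk}$, with variances at most $v_j=C\varepsilon^22^{\beta j}$. Soft thresholding at $\lambda\sqrt{v_j}$ has risk at most

$$v_je^{-\lambda^2/2}+\min\{\theta_{jk}^2,(1+\lambda^2)v_j\}$$

(Donoho and Johnstone, 1994). This bound uses only the marginal laws. Take $\lambda^2=p\log(1/\tau_j)$. By (4), $\sum_k|\theta_{jk}|^pv_j^{-p/2}\le C2^j(m/2^j)^{p\gamma/2}$, and hence

$$\sum_k\mathbb E(\hat\theta_{jk}-\theta_{jk})^2\le Cv_j\,2^j\tau_j^{p/2}\big(1+\log(1/\tau_j)\big). \tag{15}$$

Each Meyer level meets only a bounded number of neighboring octaves, so

$$|(H_2-H_1)(\hat\mu-\mu)|^2\le C\sum_jq_j^{-2}v_j^{-1}\sum_k(\hat\theta_{jk}-\theta_{jk})^2 .$$

Taking expectations proves the lemma. ∎

### 4.1. Proof of Theorem 1(ii)

The quantity $2^j\tau_j^{p/2}$ equals $2^j$ when $2^j\le m$, and equals $m(m/2^j)^{p\gamma/2-1}$ otherwise. Choose $a$ with $0<2a<\min(1,p\gamma/2-1)$, and put

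$$q_j=c_3Q\min(2^j/m,\ m/2^j)^a .$$

The terms in Lemma 4 decay geometrically on both sides of $2^j=m$. Thus $\Delta^2\le Cm/Q^2$.

The first $m$ coefficients have at most $C(c_3Q+\log m)$ different variances, and $w(\psi_k)\le C(1\vee c_3Q)/k$. Since $Q\ge\sqrt m$, both (a) and (b) hold for small $c_3$ and large $n$. ∎

### 4.2. Remarks on the covariance structure

In the model just constructed, any orthonormal basis can be used within each band. The basis functions therefore need not be eigenfunctions of $K$. Near frequency $m$, it is enough that they lie in bands of relative width $o(m^{-1/2})$. The two noise laws are even mutually singular for every $n$, since infinitely many of the variance ratios stay away from one.

Some regularity of the basis is needed in Theorem 1(i).

**Proposition 1.** *Let $\Theta\subset\mathcal B^\alpha_{p,\infty}(M_1)$ with $1\le p\le2$ and $\gamma>2/p$. For either noise process and each $n$, there are orthonormal bases and models $\mathcal I$ with only two different variances for which $\Delta(\mathcal E,\mathcal I)$ is arbitrarily small.*

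*Proof.* On the trigonometric polynomials of degree at most $N$, the form $S$ is given by an operator $A$ with $aI\preceq A\preceq bI$. Here $a=1/\|K\|_{\rm op}$ and $b=CN^{-\beta}>a$. Put $P_0=(A-aI)/(b-a)$. The dilation of Halmos (1950),

$$P=\begin{pmatrix}P_0&(P_0-P_0^2)^{1/2}\\(P_0-P_0^2)^{1/2}&I-P_0\end{pmatrix},$$

is an orthogonal projection. Place its second block among the higher frequencies, and extend it by zero.

The operator $aI+(b-a)P$ has two eigenvalues, and its form $T$ agrees with $S$ on polynomials of degree at most $N$. On the remaining part of any $\mu\in\Theta$, both forms are at most $CN^{2/p-\gamma}$, by (4) and (6). Now let $N\to\infty$. ∎

Orthogonality, in contrast, can be dropped if one basis must serve two values of $\beta$.

**Proposition 2.** *Let $-1<\beta<\beta'<0$. Let $(\psi_k)$ be a smooth Riesz basis of unit vectors, with Riesz bounds independent of $n$. For each of the two exponents, consider a model (3) that observes the coordinates of $\mu$ in this basis, with variances $\sigma_k^2$ and $\sigma_k'^2$ respectively. Suppose that (b) holds, or that the ratios $\sigma_k'/\sigma_k$, $k\le m$, take at most $Q$ values. Then, for $\Theta$ and $Q$ as in Theorem 1(i), its bounds hold for at least one of the two models, with $m$ computed from $\beta$.*

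*Proof.* Let primes refer to $\beta'$, and note that $m'\ge m$. Lemma 2 and (12) do not use orthogonality. The bounds (8) and (9) hold up to constants.

With $t_k=N^{\beta-\beta'}\sigma_k'^2/\sigma_k^2$, we have $N^\beta T(x,\psi_k)=t_kN^{\beta'}T'(x,\psi_k)$. The two versions of (12) then give

$$\Big(\frac{t_k}{1+t_k}-\frac{\lambda_x}{\lambda_x+\lambda_x'}\Big)O_{xk}=\frac{G_{xk}-t_kG'_{xk}}{(\lambda_x+\lambda'_x)(1+t_k)} .$$

Use this matrix as $R$. Apart from a term of bounded trace norm, its $(2i-1)$th singular value is at most $C\min\{1,s_i(E)+s_i(E')\}$.

The rest of the proof of Lemma 3 now gives (10) with $D\vee D'$ in place of $D$. The increasing function there becomes $v^{\beta'-\beta}/(1+v^{\beta'-\beta})$, and $\omega_k=(\sigma'_k/\sigma_k)^{2/(\beta'-\beta)}$. Section 3.1 completes the argument. ∎

## 5. Estimating the mean one coefficient at a time

Put $\nu=(2-p)/(2+p)$ and $N_*=n^{(1+\beta)/(\gamma-\nu)}$. Then

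$$N_*/m\to\infty,\qquad\tau(N_*)=N_*^{-\nu},\qquad\varepsilon^2N_*^{1+\beta}=\rho_n(\alpha').$$

The idea is that a narrow-band basis spreads a spike over many coefficients. A few spikes can then raise a fixed fraction of the coefficients at resolution $N_*$ to the noise level.

### 5.1. Proof of Theorem 2(i)

Let $N=\lfloor c_4N_*\rfloor$ and $\tau=\tau(N)$. We will choose the constant $\zeta$ first and $c_4$ last. For large $n$,

$$\tau N^\nu\ge c_4^{-(\gamma-\nu)}. \tag{16}$$

Since $\Delta$ stays away from one, Lemma 2 gives $D\le C_\zeta/\tau$ for the test map of Lemma 3. Take $L=c_\zeta\sqrt{N\tau}$ with $c_\zeta$ small. Then $1\le L\le N$ for large $n$, and the right side of (10) is at most $2\zeta N$.

By (5) and (9), there is an integer $b_1$, independent of $\zeta$, such that the frequencies $|l|\le b_1N$ contribute at least $c_2N/2$ to (9). Let $W$ be the multiple of the Fejér kernel with

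$$\hat W(l)=N^{-1/2}\big(1-|l|/(2b_1N)\big)_+ .$$

It satisfies $\|W\|_{L_p}^p\le CN^{p/2-1}$. Put $\kappa=\lceil N/L\rceil$ and $\sigma^2=\varepsilon^2N^\beta$. Define the random mean

$$f(t)=\sigma\sqrt{N/\kappa}\ \chi(t)\sum_{i=1}^\kappa e_iW(t-U_i),$$

where the signs $e_i$ and the points $U_i\in[0,1]$ are independent and uniform.

*The coefficients of $f$.* With $g_k=W*(\chi\psi_k)$, we have

$$\theta_k=\langle f,\psi_k\rangle=\sigma\sqrt{N/\kappa}\sum_ie_ig_k(U_i),\qquad\mathbb E\theta_k^2=\sigma^2N\|g_k\|^2\le\sigma^2 .$$

Split $g_k=g_k'+g_k''$ into its frequencies inside and outside $A_k$, and split $\theta_k=\theta_k'+\theta_k''$ accordingly. The choices of $b_1$ and $L$ give

$$\sum_{k\le N}\mathbb E\theta_k^2\ge c_5N\sigma^2,\qquad\sum_{k\le N}\mathbb E(\theta_k'')^2\le2\zeta N\sigma^2,$$

where $c_5=c_2/8$. Hence at least $c_5N/4$ indices satisfy both $\mathbb E\theta_k^2\ge c_5\sigma^2/2$ and $\mathbb E(\theta''_k)^2\le8\zeta\sigma^2/c_5$. Call these indices good.

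Because $A_k$ has at most $6\kappa$ elements, $\|g_k'\|_{L_\infty}^2\le6\kappa\|g_k'\|^2$. It follows that $\mathbb E(\theta_k')^4\le9\,(\mathbb E(\theta_k')^2)^2$. For small $\zeta$ and good $k$, we have $\mathbb E(\theta'_k)^2\ge c_5\sigma^2/4$. The Paley–Zygmund inequality then gives

$$\mathbb P\big((\theta_k')^2\ge c_5\sigma^2/8\big)\ge1/36.$$

Fix $\zeta$ so small that also $\mathbb P((\theta_k'')^2\ge c_5\sigma^2/32)\le1/144$. Chebyshev's inequality gives $\mathbb P(|\theta_k|>12\sigma)\le1/144$. Therefore every good $k$ satisfies

$$\mathbb P\big(\sigma\sqrt{c_5/32}\le|\theta_k|\le12\sigma\big)\ge1/72. \tag{17}$$

*The norm of $f$.* For $p\le2$ we have $\mathbb E|\sum e_ia_i|^p\le\sum|a_i|^p$. Thus, with probability at least $143/144$,

$$\|f\|_{L_p}\le C\sigma\sqrt{N/\kappa}\,\kappa^{1/p}N^{1/2-1/p}\le C\sigma\sqrt N\,L^{1/2-1/p}.$$

The function $f$ is a trigonometric polynomial of degree $O(N)$, and $\sigma N^{\alpha+1/2}=\tau^{-1/2}$. On this event its $B^\alpha_{p,1}$ norm is at most

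$$C\tau^{-1/2}L^{1/2-1/p}=C_\zeta(\tau N^\nu)^{-(2+p)/(4p)} .$$

By (16), this is at most $M$ once $c_4$ is small.

*The risk.* Use as a prior the law of $f$ conditioned on $\mathcal B^\alpha_{p,1}(M)$. It is symmetric under $f\mapsto-f$. For good $k$, it gives the event in (17) probability at least $1/144$.

The observation $\int\psi_k\,dY$ is normal with mean $\theta_k$. By Cauchy–Schwarz and (7), its variance is

$$\varepsilon^2\langle K\psi_k,\psi_k\rangle\ge\varepsilon^2/S(\psi_k)\ge c\sigma^2 .$$

On the event in (17), any function of this observation therefore has average squared error at least $c\sigma^2$ at the two points $\pm f$. Summing over the good indices, the Bayes risk of a coordinatewise estimator is at least $cN\sigma^2\ge c\rho_n(\alpha')$. ∎

### 5.2. Proof of Theorem 2(ii)

Use the model of Section 4 with

$$q_j=(j+1)^2(2^j\tau_j)^{1/2}\log n.$$

Since $\log(1/\tau_j)\le Cj$, Lemma 4 with $p=2$ gives $\Delta\le C/\log n$ over $\mathcal B^\alpha_{2,\infty}(M_1)$.

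By (14), the absolute values of the packets in octave $j$ add up to at most $C(j+1)\sqrt{Q_j2^j}$ at every point. This bounds the norm of the coefficient map of that octave from $L_1$ to $\ell_1$. Its norm from $L_2$ to $\ell_2$ is one. Interpolate between the two, and apply the result to the Meyer levels of $\mu\in\mathcal B^\alpha_{p,\infty}(M)$ that meet octave $j$. The packet coefficients then satisfy (4) with the additional factor $(j+1)Q_j^{1-p/2}$.

Estimate the constant term by its observation. In the octaves with $2^j\le n^{C_3}$, apply soft thresholding with $\lambda^2=2C_3\log n$. Discard the other octaves. Since $\alpha+1/2-1/p>0$, the discarded part is negligible when $C_3$ is large.

Apart from a term $C\varepsilon^2$ and a power of $\log n$, the risk in octave $j$ is at most $\varepsilon^22^{(1+\beta)j}$. When $2^j>m$, the calculation behind (15) also bounds it by

$$\varepsilon^2\,\big[2^{(1+\beta)j}\tau_j^{p/2}\big]\,\big[1\vee2^j\tau_j\big]^{(2-p)/4}.$$

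Both brackets are nonincreasing in this range, because $\gamma>2/p$. At $2^j=N_*$ the expression equals $\varepsilon^2N_*^{1+\beta}$. Use the first bound for $2^j\le N_*$ and the second for $2^j>N_*$, and sum over the $O(\log n)$ octaves. ∎

## 6. Bounding the deficiency between Gaussian shifts

We now prove Lemma 1. Adjoin to both experiments an independent observation with information $t^2I-J_1$. The first information matrix becomes $t^2I$, and the second becomes at least $(1+\eta/3)^2t^2I$. After renaming $\eta$, it is enough to bound

$$d(t,\eta)=\delta\big(\{\mathcal N(t\theta,I)\}_{\theta\in\Omega},\ \{\mathcal N((1+\eta)t\theta,I)\}_{\theta\in\Omega}\big).$$

This is nondecreasing in $\eta$. It is also nondecreasing in $t$, because reducing $t$ amounts to shrinking $\Omega$. Applying a kernel separately to $h$ independent copies shows that

$$1-d(t\sqrt h,\eta)\ge(1-d(t,\eta))^h\ge1-h\,d(t,\eta). \tag{18}$$

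*The information density.* Choose $\varrho\ge1$, depending only on $c_1$, so that the complement of the ball of radius $\varrho\sqrt k$ has Gaussian measure at most $e^{-c_1k}/2$. The intersection of $\Omega$ with this ball has volume at least $(2\pi)^{k/2}e^{-c_1k}/2$. Let $\Pi$ be the uniform law on this intersection. With $\varphi$ the standard normal density on $\mathbb R^k$, define

$$\iota_t(\theta,x)=\log\frac{\varphi(x-t\theta)}{\int\varphi(x-t\theta')\,\Pi(d\theta')},\qquad I_t(\theta)=\mathbb E\,\iota_t(\theta,t\theta+Z).$$

We have

$$\iota_t(\theta,t\theta+Z)=-\log\int\exp\big(t\langle\theta'-\theta,Z\rangle-t^2|\theta'-\theta|^2/2\big)\,\Pi(d\theta').$$

For $\theta$ in the support of $\Pi$, this is Lipschitz in $Z$ with constant $2t\varrho\sqrt k$. Jensen's inequality gives $I_t(\theta)\le2t^2\varrho^2k$. The denominator in $\iota_t$ is at most $t^{-k}$ divided by the volume, which gives $I_t(\theta)\ge k(\log t-c_1-2)$.

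Put $t_1=e^{c_1+4}$. Then $I_{t_1}(\theta)\ge2k$, while $I_t(\theta)\le k$ for $t\le1/(2\varrho)$. Starting from $t_1$ and dividing repeatedly by $1+\eta$, we reach this range in $J\le C/\eta$ steps. For each $\theta$, one of these steps reduces $I_t(\theta)$ by at least $3v$, where $v=k/(3J)$. Hence there are a step $s'=(1+\eta)s\le t_1$ and a set $U$ with $\Pi(U)\ge1/J$ such that

$$I_{s'}(\theta)-I_s(\theta)\ge3v\qquad\text{for }\theta\in U .$$

*A confidence set that cannot be reproduced.* The next argument is of the information spectrum type used in channel coding (Verdú and Han, 1994). Define

$$\mathcal C(y)=\{\theta\in U:\ \iota_{s'}(\theta,y)\ge I_{s'}(\theta)-v\}.$$

Since $e^{\iota_{s'}(\cdot,y)}$ is a probability density with respect to $\Pi$, every $y$ satisfies

$$\int_{\mathcal C(y)}e^{I_{s'}(\theta)-v}\,\Pi(d\theta)\le1. \tag{19}$$

Let $\epsilon_0=\exp(-v^2/(8t_1^2\varrho^2k))$. If $\theta\in U$ and $Y\sim\mathcal N(s'\theta,I)$, Gaussian concentration gives $\mathbb P(\theta\in\mathcal C(Y))\ge1-\epsilon_0$.

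Suppose instead that $\theta\sim\Pi$, that $X\sim\mathcal N(s\theta,I)$, and that $Y$ is produced from $X$ by any kernel. The conditional law of $\theta$ given $(X,Y)$ has density $e^{\iota_s(\theta,X)}$ with respect to $\Pi$. On $U$ we have $I_s+v\le I_{s'}-2v$, so (19) gives

$$\mathbb P\big(\theta\in\mathcal C(Y),\ \iota_s(\theta,X)\le I_s(\theta)+v\big)\le e^{-v}.$$

For each $\theta$, the second condition fails with probability at most $\epsilon_0$. Thus some $\theta\in U$ is covered with probability at most $Je^{-v}+\epsilon_0$. Comparing the two coverage probabilities,

$$1-d(t_1,\eta)\le2\epsilon_0+Je^{-v}\le Ce^{-c\eta^2k}. \tag{20}$$

In the last step we may assume $\eta^2k\ge1$, and then $J\le C\eta k$ and $v\ge c\eta k$. Now (18) with $h=\lceil t_1^2/t^2\rceil$ gives the first bound of the lemma.

*Small deficiencies.* By (20), there is a constant $C_4$ such that $d(t_1,\eta_0)\ge1/2$ for $\eta_0=C_4/\sqrt k$, provided $\eta_0\le1$. If $\eta<\eta_0$, then at most $2\eta_0/\eta$ steps of ratio $1+\eta$ lead from $t_1$ past $(1+\eta_0)t_1$. The triangle inequality and monotonicity give $d(2t_1,\eta)\ge\eta/(4\eta_0)$.

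If $\eta_0>1$, then $k$ is bounded. The measure condition implies that $\Omega$ contains two points $\pm\theta_0$ with $|\theta_0|=e^{-c_1}$. Testing between them gives $d(1,\eta)\ge c\eta$.

In all cases $d(2t_1,\eta)\ge c(1\wedge\eta\sqrt k)$. Applying (18) with $h=\lceil4t_1^2/t^2\rceil$ gives the second bound. ∎

## 7. Haar and Daubechies bases

We finish with the proof of Theorem 3. Put $r=-\beta/2$, which lies in $(0,1/2)$. For these bases, $\|f\|_r^2$ is equivalent to the sum of the squared wavelet coefficients with weights $2^{2rj}$ (Cohen, 2003, Chapter 3). Thus (5) holds with this $r$, and both $S$ and $T$ are continuous on $H^r$.

Fix a large $N$. The first $N$ coefficients have at most $2+\log_2N$ different variances. The derivation of (13) used only Lemma 3, so it gives a test map $F$ with $D\ge cN/\log^2N$. By continuity, we may truncate the Fourier series of $Fu$ at a high frequency while keeping this bound and (7).

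As in Lemma 2, there is then a subspace of dimension $k$ on which $N^\beta S$ and $N^\beta T$ differ, in one direction, by at least $\eta|u|^2$. Here $\eta\le1$ and $\eta^2k\ge cN/\log^2N$. This subspace does not depend on $n$, and $F$ maps it to trigonometric polynomials.

Consider the means $\varepsilon N^{\beta/2}F\theta$, with $\theta$ in a centered ball of this subspace that has Gaussian measure $1/2$. They belong to $\Theta$ for large $n$. Lemma 1 gives

$$\limsup_n\big(1-\Delta(\mathcal E,\mathcal I)\big)\le Ce^{-cN/\log^2N}.$$

Letting $N\to\infty$ proves the first assertion.

For the NPR experiments, write the information forms as $\varepsilon^{-2}S_n$ and $\varepsilon^{-2}T_n$. The same argument applies once we show that $S_n(f)\to S(f)$ and $T_n(f)\to T(f)$ for each trigonometric polynomial $f$.

Write the fractional Gaussian noise as $\xi_i=n\varepsilon\,[B(i/n)-B((i-1)/n)]$. A different constant scale can be absorbed in $M_0$ and the wavelet variances. Replacing $f(i/n)$ by the average of $f$ over the $i$th cell changes the mean vector by $O(n^{-1/2})$ in Euclidean norm. The spectral density of the noise is bounded below, so this changes $S_n(f)^{1/2}$ by $o(1)$. After the replacement, $S_n(f)$ is the supremum of $2\langle f,g\rangle-\langle Kg,g\rangle$ over step functions $g$ on these cells. This increases to $S(f)$, because $K$ is bounded.

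In the wavelet model, replace $n^{-1/2}f(i/n)$ by the scaling coefficients of $f$ at level $J$. This changes the vector by $O(1/n)$, so it changes $T_n(f)^{1/2}$ by $O(n^{-1-\beta/2})=o(1)$. After the replacement, $T_n(f)$ is a partial sum of the series for $T(f)$. This completes the proof of Theorem 3. ∎
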